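# The Price of Isolated Multi-Step Learning for Tracking Unknown Dynamics: Almost Linear Regret and a Sharp Frequency Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Online predictive trackers often train a separate model for each look-ahead step, instead of iterating a learned one-step model. We ask what this costs when the one-step target dynamics belong to the model class. For Gaussian random Fourier features trained by gradient descent, it can cost every sublinear polynomial rate. We exhibit a noiseless target, circling at a slightly nonuniform speed, on which recursion has regret $O(1)$ while separate two-step learners have regret $T^{1-o(1)}$. More features, longer histories, and ensembles of fixed kernel widths do not remove the gap. For targets in the class that circle with a Diophantine rotation number, we prove a dichotomy. Either the speed is constant and the regret is bounded, or the best two-step regret, using the current position as input, is

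$$T^{\,1-(2/D+o(1))\,\log\log\log T/\log\log T},\qquad D\in\{1,2\}.$$

We also locate the remedy. Frequency densities proportional to $e^{-|w|^a}$ give almost linear regret when $a>1$. When $a\le1$, they give polylogarithmic regret for every target in the class. For Gaussian frequencies with standard deviation $(\log T)^s$, the transition is at $s=1/2$.

## 1 Introduction

A robot that follows a target with model predictive control (MPC) needs forecasts of the target's next few states. When the dynamics are unknown, these can be obtained (i) *recursively*, by iterating a learned one-step model, or (ii) *directly*, by learning each look-ahead map separately.

Tsiamis et al. (2024) and Navsalkar, Zhou, and Tzoumas (2026) choose (ii), because recursion can amplify errors. The latter work calls this *isolated online learning* (ISO). It represents each map by random Fourier features (RFF), trains it by online gradient descent (OGD), and selects among several such predictors online. Its $O(T^{3/4})$ regret bound assumes that *every* look-ahead map is represented exactly.

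For linear models, representing one step suffices to represent all steps. Kernel classes, however, need not be closed under composition. We therefore ask: **if the one-step dynamics belong to the model class, what regret does isolated learning attain?**

Consider the planar target $y_{t+1}=h(y_t)$ with

$$h(y)=e^{\sigma^2(1-|y|^2)/4}\operatorname{Rot}\big(\omega+\kappa y^{(2)}\big)\,y,\qquad 0<\kappa<1,\tag{1}$$

where $\operatorname{Rot}(\cdot)$ is a rotation matrix. Started on the unit circle, the target stays there, and its phase obeys $s_{t+1}=s_t+\omega+\kappa\sin s_t$. It has no noise, switching, or chaos, and $h$ belongs to the Gaussian model class. For suitable $\omega$, it nevertheless defeats isolated learning, however small $\kappa$ is.

*Contributions:* We prove three results.

- **Almost linear regret.** On circles, lemniscates, and Lissajous curves traversed with a nonuniform quasi-periodic phase, ISO has regret $T^{1-o(1)}$ at every look-ahead $j\ge2$ (Theorem 1). On target (1), recursion with the same features has bounded regret.
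- **Exact rate.** For every target in the Gaussian class that circles with a Diophantine rotation number, we determine the regret exponent through its first correction term (Theorem 2).
- **Sharp remedy.** Heavier-tailed frequencies give polylogarithmic regret for the whole class, in every dimension and at every fixed look-ahead. With a suitable frequency law, polylogarithmically many features suffice (Theorem 3 and Corollary 1).

*Comparison with Navsalkar et al. (2026):* Our lower bound does not contradict their theorems. It shows that their realizability assumption is much stronger than one-step realizability. Conversely, after a change of frequency law, one-step realizability suffices for $\tilde O(\sqrt T)$ regret with their nonlinear robots (Corollary 2).

*Structure of the Paper:* Section 2 reviews related work. Sections 3 and 4 define the problem and the learners. Section 5 states the guarantees, and Section 6 concludes. All proofs are in the Appendix.

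## 2 Related Work

**Online learning for tracking.** Tsiamis et al. (2024) obtain logarithmic regret for time-invariant linear targets with separate look-ahead predictors. Zhou and Tzoumas (2025) combine one-step RFF models with MPC. Navsalkar et al. (2026) join these ideas, and leave the multi-step approximation errors as parameters of their bounds.

**Direct versus recursive prediction.** The closest comparison is by Somalwar et al. (2025, 2026). For well-specified noisy linear systems, they show that both approaches have the same convergence rate, with a better constant for recursion. Their evidence for nonlinear systems is empirical. To our knowledge, a separation between bounded and almost linear loss was not known.

**Composition in Gaussian kernel spaces.** On domains with interior, only affine dynamics preserve the Gaussian reproducing kernel Hilbert space; see Ikeda et al. (2022) and Colbrook et al. (2026, Appendix E). These results give no learning rates and do not cover motion along a curve. The growth phenomenon that we exploit, namely that composition generally destroys the finite order of an entire function, goes back to Pólya (1926).

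**Gradient descent with smooth kernels.** Ma and Belkin (2017) observe that gradient descent with a smooth kernel is effectively band-limited. They deduce superpolynomial iteration bounds for nonsmooth functions in batch regression. We use this band-limiting idea. Our functions, however, are entire, and our learner may exploit the order in which the target supplies its data. Rescaling Gaussian kernels logarithmically to approximate analytic functions appears in van der Vaart and van Zanten (2009). Our upper bounds also use the OGD potential argument of Cesa-Bianchi et al. (1996) and the norming sets of Jetter et al. (1999).

## 3 Tracking With Learned Look-Ahead Maps

We write $|\cdot|$ for the Euclidean norm, $\log_k$ and $\exp_k$ for $k$-fold iterates, and $\ell=\log T$.

The target has state $y_t\in\mathbb R^d$ and history $z_t=(y_{t-\tau},\dots,y_t)\in\mathbb R^q$, where $q=d(\tau+1)$. The Gaussian model class is

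$$\mathcal F_\sigma=\Big\{z\mapsto\mathbb E\big[a(w,b)\cos(w^\top z+b)\big]\ :\ \sup|a|<\infty\Big\},$$

where $w\sim\mathcal N(0,\sigma^2I)$, $b$ is independent and uniform on $[0,2\pi)$, and $a$ takes values in $\mathbb R^d$. This is the union over $B_h$ of the classes $\mathcal F_2(B_h)$ of Navsalkar et al., for the kernel they implement. We call the target *well specified* if $y_{t+1}=h(z_t)$ for some $h\in\mathcal F_\sigma$.

For any frequency density $\nu$ that is positive where $F\neq0$, averaging over $b$ shows that

$$\operatorname{Re}\int F(w)e^{iw^\top z}\,dw=\mathbb E_{w\sim\nu,\,b}\big[a(w,b)\cos(w^\top z+b)\big],\qquad a=\frac{2\operatorname{Re}(F(w)e^{-ib})}{\nu(w)}.\tag{2}$$

The Fourier transform of (1) is a sum of affine functions times shifts of $e^{-|w|^2/\sigma^2}$. It is therefore $O(e^{-|w|^2/(2\sigma^2)})$, and (1) is well specified. The same holds for any $\tau$: multiply (1) by the factors $e^{\sigma^2(1-|y_{t-k}|^2)/4}$, $1\le k\le\tau$, which equal one on the circle.

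To isolate a single look-ahead $j$, we use a linear robot whose input takes $j$ steps to act. Its state is $(x^1,\dots,x^j)$, with

$$x^k_{t+1}=x^{k+1}_t\ \ (k<j),\qquad x^j_{t+1}=u_t,\qquad c_t=|x^1_t-y_t|^2+|u_t|^2.\tag{3}$$

Inputs are constrained by $|u_t|\le1+\frac12\sup_s|y_s|$, and the MPC horizon is $N>j$.

**Definition 1 (Dynamic Regret).** $\operatorname{Regret}^D_T$ is the total cost over $T$ steps of MPC with learned forecasts, minus that of MPC with the true future target states.

**Proposition 1 (Regret and Forecast Error).** *Let $\xi_t=y_{t+j}-\hat y_{t+j|t}$ be the error of the forecast made at time $t$. For robot (3),*

$$\tfrac12\sum_{t=1}^T\min\{|\xi_t|^2,1\}-O(1)\ \le\ \operatorname{Regret}^D_T\ \le\ \tfrac12\sum_{t=1}^T|\xi_t|^2+O(1).$$

Let $R_T=\mathbb E[\operatorname{Regret}^D_T]$ for this robot. Our proofs bound the two sums above, so all results for $R_T$ also hold for the prediction loss $\mathbb E\sum_t|\xi_t|^2$.

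**Problem 1.** Determine how $R_T$ grows for well-specified targets, and how this depends on the frequency law.

## 4 Isolated and Recursive Online Learning

A learner draws $M$ independent features $(w_i,b_i)$, with $w_i\sim\nu$ and $b_i$ uniform. Its model and coefficient norm are

$$g(z;\alpha)=\frac1M\sum_{i=1}^M\alpha_i\cos(w_i^\top z+b_i),\qquad\|\alpha\|^2=\frac1M\sum_{i=1}^M|\alpha_i|^2.$$

The **isolated** $j$-step learner sets $\alpha^t=0$ for $t\le1$. For $t\ge1$, once $y_{t+j}$ is observed, it computes

$$e_t=y_{t+j}-g(z_t;\alpha^t),\qquad\alpha_i^{t+1}=\Pi_B\big(\alpha_i^t+\eta\,e_t\cos(w_i^\top z_t+b_i)\big).\tag{4}$$

Here $\Pi_B$ projects onto the ball of radius $B\in(0,\infty]$. The forecast is $\hat y_{t+j|t}=g(z_t;\alpha^{t-j})$.

This is Algorithm 1 of Navsalkar et al., with a factor $2/M$ absorbed into $\eta$. Throughout, $0<\eta\le1/(2j)$, a range that contains their theoretical and reported step sizes.

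The **recursive** learner runs (4) with look-ahead one. At time $t$, it iterates $g(\cdot;\alpha^{t-1})$ for $j$ steps.

An **ensemble** has a fixed number $P$ of isolated predictors, each with its own $\nu,M,\eta,B$. At time $t$, it uses one drawn from a distribution $\Delta_t$, which is determined by the features and the observed target states. Parameters may depend on $T$ unless we call them fixed.

## 5 Performance Guarantees

The lower bound uses assumptions on (i) the target, (ii) the frequencies, and (iii) the selection rule.

**Assumption 1 (Nonuniform Motion on a Closed Curve).** *The target satisfies $y_t=\gamma(s_t)$ and $s_{t+1}=A(s_t)$. Here $\gamma:\mathbb R\to\mathbb R^d$ is a nonconstant trigonometric polynomial, and $A(s)=s+V(s)$ for a real trigonometric polynomial $V$ of degree $D\ge1$. Moreover, $A'>0$, and the rotation number of $A$ is Diophantine.*

A number $\varrho$ is Diophantine if $|\varrho-p/k|\ge ck^{-C}$ for some $c,C>0$ and all integers $p$ and $k\ge1$. Almost every number is Diophantine. In (1), the rotation number takes every value as $\omega$ varies, and from now on we choose $\omega$ to make it Diophantine. The reference curves simulated by Navsalkar et al. have uniform phase, $D=0$, which Assumption 1 excludes.

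**Assumption 2 (Light Frequencies).** *For some $\delta>0$, every predictor satisfies $\log\mathbb E\,e^{\ell^\delta|w|}=o(\ell)$.*

For $\mathcal N(0,\sigma^2I)$, we have $\mathbb E e^{x|w|}\le2^{q/2}e^{\sigma^2x^2}$. Thus a standard deviation $O(\ell^s)$ with $s<1/2$ permits any $\delta<1/2-s$. A density proportional to $e^{-|w|^a}$ with $a>1$ permits any $\delta<1-1/a$, by Young's inequality.

**Assumption 3 (Persistent Selection).** *There are $c_0,\delta_0>0$ such that, on every interval of at most $T^{\delta_0}$ steps, some predictor $p$ has $\Delta_t^p\ge c_0$ throughout.*

This holds for a single predictor. It also holds for both tunings of Fixed-Share in Navsalkar et al. With rewards in $[0,1]$, learning rate $\lambda$, and share rate $\beta$, each weight retains at least a fraction $(1-\beta)e^{-\lambda}$ of its value per step. This covers their theoretical choice $\lambda+\beta=O(T^{-1/2})$. Their experiments use a fixed $\beta>0$, for which $\Delta_t^p\ge\beta/P$.

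**Theorem 1 (Almost Linear Regret).** *Under Assumptions 1–3, fix $j\ge2$ and $\tau\ge0$. There is a constant $C$ such that, for all large $T$ and all choices of $M,\eta,B$,*

$$R_T\ \ge\ T^{\,1-C\log_{\tau+j+1}T/\log_{\tau+2}T}\ =\ T^{1-o(1)}.$$

In contrast, standard arguments give the following bound for recursion.

**Proposition 2 (Bounded Regret of Recursion).** *Let the target be well specified with $h\in\mathcal F_\sigma$. Take $\nu=\mathcal N(0,\sigma^2I)$, $M\ge T$, a fixed $\eta$, and a sufficiently large fixed $B<\infty$. For every fixed $j$, the recursive learner has $R_T=O(1)$.*

Both statements apply to target (1), for every history length. The next theorem shows that, among circling targets, only uniform rotation escapes the lower bound.

**Theorem 2 (Exact Rate on the Circle).** *Let $d=2$ and $\tau=0$. Suppose $h\in\mathcal F_\sigma$ restricts to an orientation-preserving diffeomorphism of the unit circle with Diophantine rotation number, and $|y_1|=1$. Then its phase map is $s+V(s)$, where $V$ is a trigonometric polynomial of degree $D\le2$.*

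*Consider the isolated learner with $\nu=\mathcal N(0,\sigma^2I)$, $M\ge T$, $B\ge\sqrt T$, and a fixed $\eta$.*

1. *If $D=0$, then $R_T=O(1)$.*
2. *If $D\in\{1,2\}$ and $j\ge2$, then*
$$R_T=T^{\,1-(2/D+o(1))\log_{j+1}T/\log_2T}.$$
*The lower bound holds for all $M,\eta,B$, and for every ensemble of fixed Gaussian widths that satisfies Assumption 3.*

The mechanism is a mismatch of scales. In $T$ steps, a Gaussian learner reaches about $n=\log T/\log\log T$ harmonics of the circle. The harmonics of the one-step map decay like $n^{-n/D}$, which is polynomially small in $T$. One composition slows this decay to roughly $(\log n)^{-n/D}=T^{-o(1)}$.

**Theorem 3 (Polylogarithmic Regret With Heavier Frequencies).** *Fix any well-specified target, with any $d$ and $\tau$, and fix $j$ and $\eta$. The isolated learner has $R_T\le(\log T)^{O(1)}$ in each of these cases:*

1. *For some fixed $C_0\ge0$, $\nu$ has density at least $\ell^{-C_0}e^{-C_0|w|}$ on $|w|\le\ell$, with $M\ge T$ and $B\ge\ell^{q+C_0+1}$.*
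2. *$\nu=\mathcal N(0,\ell^2I)$, with $M=\lceil\ell^{3q+4}\rceil$ and $B\ge\ell^{4q+5}$.*

**Corollary 1 (Sharp Threshold).** *For target (1), $j\ge2$, $M\ge T$, $B=\infty$, and a fixed $\eta$, the isolated learner has the following regret.*

| Frequency law | $R_T=T^{1-o(1)}$ | $R_T\le(\log T)^{O(1)}$ |
|---|---|---|
| Density proportional to $\exp(-\lvert w\rvert^a)$ | $a>1$ | $0<a\le1$ |
| Gaussian with standard deviation $(\log T)^s$ | $s<1/2$ | $s\ge1/2$ |

**Corollary 2 (Nonlinear Robots).** *Consider a control-affine robot satisfying Assumptions 1–3 of Navsalkar et al.: bounded tracking errors, a Lipschitz value function, and an MPC input that is Lipschitz in the forecasts. For every well-specified target, one predictor whose $N$ learners are tuned as in Theorem 3 achieves $\mathbb E[\operatorname{Regret}^D_T]\le\tilde O(\sqrt T)$.*

## 6 Conclusion

Learning each look-ahead map separately avoids compounding errors, but it requires the model class to approximate compositions well. Gaussian features of fixed width fail to do so even for a target on a circle, while exponential frequency tails suffice. These results are asymptotic, and iterated logarithms vary slowly. We make no claim about the size of the gap over a short flight.

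*Future work:* *First*, the exact correction to the exponent is open for $\tau\ge1$. *Second*, Theorem 1 uses the bounded growth of the OGD coefficients, and does not cover second-order learners with very weak regularization. *Finally*, it remains to classify higher-dimensional attractors in the manner of Theorem 2.

## References

- Cesa-Bianchi N, Long PM and Warmuth MK (1996) Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. *IEEE Trans. Neural Networks* 7.
- Colbrook M, Moldenhauer R, Philipp FM, Schaller M and Worthmann K (2026) Koopman operators on function spaces: invariance, compactness, and self-adjointness. arXiv:2611.38208.
- Herman MR (1979) Sur la conjugaison différentiable des difféomorphismes du cercle à des rotations. *Publ. Math. IHÉS* 49.
- Ikeda M, Ishikawa I and Sawano Y (2022) Composition operators on reproducing kernel Hilbert spaces with analytic positive definite functions. *J. Math. Anal. Appl.* 511.
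- Jetter K, Stöckler J and Ward JD (1999) Error estimates for scattered data interpolation on spheres. *Math. Comp.* 68.
- Ma S and Belkin M (2017) Diving into the shallows: a computational perspective on large-scale shallow learning. arXiv:1703.10622.
- Navsalkar A, Zhou H and Tzoumas V (2026) Self-adaptive learning and model predictive control for tracking unknown dynamics with no regret. arXiv:2607.26370.
- Pólya G (1926) On an integral function of an integral function. *J. London Math. Soc.* 1.
- Somalwar A, Lee BD, Pappas GJ and Matni N (2025) Learning with imperfect models: when multi-step prediction mitigates compounding error. arXiv:2504.01766.
- Somalwar A, Lee BD, Pappas GJ and Matni N (2026) Statistical efficiency of single- and multi-step models for forecasting and control. arXiv:2603.23465.
- Tsiamis A, Karapetyan A, Li Y, Balta EC and Lygeros J (2024) Predictive linear online tracking for unknown targets. *ICML*.
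- van der Vaart AW and van Zanten JH (2009) Adaptive Bayesian estimation using a Gaussian random field with inverse Gamma bandwidth. *Ann. Statist.* 37.
- Yoccoz JC (1984) Conjugaison différentiable des difféomorphismes du cercle dont le nombre de rotation vérifie une condition diophantienne. *Ann. Sci. ENS* 17.
- Zhou H and Tzoumas V (2025) Simultaneous system identification and model predictive control with no dynamic regret. *IEEE Trans. Robotics*.

## Appendix

Constants $c,C>0$ may change from line to line and never depend on $T$. We take $T$ large, write $\|\cdot\|_\infty$ for the supremum over $\mathbb R$, and set $e_t=0$ for $t\le0$.

### A.1 Proof of Theorem 1

Projection is nonexpansive, so (4) gives, for every real $z$,

$$|g(z;\alpha^{t+1})-g(z;\alpha^t)|\le\eta|e_t|,\qquad\text{and hence}\qquad|\xi_t-e_t|\le\eta\sum_{s=t-j}^{t-1}|e_s|.\tag{5}$$

**Lemma 1 (OGD Bound).** *Let $|\alpha_i^\star|\le B$ for all $i$, and $e_t^\star=y_{t+j}-g(z_t;\alpha^\star)$. For every $S$,*

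$$\eta\sum_{t\le S}|e_t|^2+\|\alpha^{S+1}-\alpha^\star\|^2\le\|\alpha^\star\|^2+2\eta\sum_{t\le S}|e_t^\star|^2.$$

Taking $\alpha^\star=0$ shows that $\|\alpha^t\|$ and $|e_t|$ are at most $C\sqrt T$ for $t\le T$, uniformly in $M,\eta,B$.

A trigonometric polynomial of degree $K$ has modulus at most $Ce^{K|\operatorname{Im}\zeta|}$. Write $A^k$ for the $k$-fold iterate of $A$. Induction gives, for each fixed $k\ge1$ and $|\operatorname{Im}\zeta|\le r$,

$$|A^k(\zeta)-\zeta|\le\exp_k(Dr+C),\qquad|\gamma(A^k(\zeta))|\le\exp_{k+1}(Dr+C).\tag{6}$$

Let $E_n(f)$ be the uniform distance from $f$ to the trigonometric polynomials of degree at most $n$. The main estimate is the following.

**Lemma 2 (Approximation of Look-Ahead Maps).** *Let $J\ge2$, $f=\gamma\circ A^J$, and $r_n=D^{-1}\log_Jn$. For large $|k|$, the Fourier coefficients of $f$ satisfy $|f_k|\le e^{-|k|(r_{|k|}-C)}$. Moreover, $E_n(f)=e^{-(1+o(1))nr_n}$.*

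Set $J=\tau+j$ and $\Gamma=(\gamma,\gamma\circ A,\dots,\gamma\circ A^\tau)$. Then $z_t=\Gamma(s_{t-\tau})$ and $y_{t+j}=f(s_{t-\tau})$. Fix $\varepsilon\in(0,1)$.

*Step 1 (every model is inaccurate somewhere).* By Markov's inequality and a union bound, with probability at least $1/2$ all predictors satisfy

$$\frac1M\sum_ie^{\ell^\delta|w_i|}\le2P\,\mathbb Ee^{\ell^\delta|w|}=T^{o(1)}.$$

Condition on such features. By (6), $|\Gamma|\le\exp_{\tau+1}(C(r+1))$ when $|\operatorname{Im}\zeta|\le r$. Hence

$$|\operatorname{Im}\Gamma(\zeta)|\le\ell^\delta/2\quad\text{for }|\operatorname{Im}\zeta|\le R,\qquad\text{with }R=c\log_{\tau+2}T.\tag{7}$$

Let $G=g(\Gamma(\cdot);\alpha^t)$ for any predictor and any $t\le T$. This function is entire and $2\pi$-periodic. On the strip in (7), Cauchy–Schwarz gives

$$|G|\le\|\alpha^t\|\Big(\frac1M\sum_ie^{\ell^\delta|w_i|}\Big)^{1/2}\le T^{1/2+o(1)}.$$

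Its Fourier coefficients are therefore at most $T^{1/2+o(1)}e^{-|k|R}$. For $n=\lceil(1/2+\varepsilon)\ell/R\rceil$, it follows that $E_n(G)\le T^{-\varepsilon/2}$. On the other hand,

$$nr_n=\big(\tfrac12+\varepsilon+o(1)\big)\frac{\ell\log_{J+1}T}{DR}=o(\ell),$$

because $j\ge2$. Lemma 2 now yields

$$\|G-f\|_\infty\ge E_n(f)-E_n(G)\ge\vartheta,\qquad\vartheta:=T^{-(1/2+2\varepsilon)\log_{J+1}T/(DR)}=T^{-o(1)}.\tag{8}$$

*Step 2 (the target finds the inaccuracy quickly).* We have $|G-f|\le T$ for $|\operatorname{Im}\zeta|\le1$. Thus $G-f$ is within $O(T^{-2})$ of a trigonometric polynomial of degree $n'=\lceil3\ell\rceil$. By Bernstein's inequality, such a polynomial attains at least half its supremum norm on any $1/(2n')$-dense set.

The theorem of Herman (1979) and Yoccoz (1984) states that a smooth orientation-preserving circle diffeomorphism with Diophantine rotation number is smoothly conjugate to a rotation. Any $L$ consecutive iterates of a Diophantine rotation are $O(L^{-c})$-dense, so the same holds for $A$. Take $L=\lceil\ell^{C_1}\rceil$ with $C_1\ge2$ large. Then, on any $L$ consecutive phases,

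$$\max|G-f|\ge\vartheta/3.\tag{9}$$

*Step 3 (online updates cannot hide it).* Split time into blocks of $2L$ steps. Fix a block and a predictor, and let $\bar\xi$ be that predictor's largest $|\xi_t|$ in the block. By (5) and $\eta j\le1/2$, within the block,

$$|e_t|\le\bar\xi+\tfrac12\max_{t-j\le s<t}|e_s|.$$

The excess of $|e_t|$ over $2\bar\xi$ therefore halves every $j$ steps. In the second half of the block,

$$|e_t|\le2\bar\xi+C\sqrt T\,2^{-\lfloor L/j\rfloor}\le2\bar\xi+1/T.$$

Let $t_1$ be the first time in this half, and form $G$ from $\alpha^{t_1}$. By (5), throughout this half,

$$|(G-f)(s_{t-\tau})|\le\sum_{s=t_1}^t|e_s|\le L(2\bar\xi+1/T).$$

Comparison with (9) gives $\bar\xi\ge\vartheta/(7L)$, for every predictor in every full block.

*Step 4 (selection).* By Assumption 3, each block has a predictor that is used with probability at least $c_0$ at each of its steps. Hence the selected forecasts satisfy

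$$\mathbb E\sum_{t\le T}\min\{|\xi_t|^2,1\}\ge\frac{c_0}2\Big\lfloor\frac T{2L}\Big\rfloor\frac{\vartheta^2}{49L^2}\ge T^{\,1-(1+5\varepsilon)\log_{J+1}T/(DR)}.\tag{10}$$

The last inequality uses $\log L=O(\log\ell)=o(\ell/R)$. Proposition 1 completes the proof. ∎

### A.2 Proof of Theorem 2

*Form of the phase map.* Every $h\in\mathcal F_\sigma$ extends to an entire function with

$$|h(z)|\le C\,\mathbb E\cosh(w^\top\operatorname{Im}z)=Ce^{\sigma^2|\operatorname{Im}z|^2/2}.\tag{11}$$

Let $\gamma(\zeta)=(\cos\zeta,\sin\zeta)$, so that $|\operatorname{Im}\gamma(\zeta)|=\sinh|\operatorname{Im}\zeta|$. The entire functions $F_\pm=(h_1\pm ih_2)\circ\gamma$ satisfy $F_+F_-=1$ on $\mathbb R$, and hence on $\mathbb C$. Thus $F_\pm=e^{\pm iA}$ for an entire extension $A$ of the phase map.

The function $V=A-\mathrm{id}$ is $2\pi$-periodic and real on $\mathbb R$. By (11), $|\operatorname{Im}V(x+ir)|\le Ce^{2r}$ for $r\ge0$. The $k$th Fourier coefficient of $x\mapsto\operatorname{Im}V(x+ir)$ has modulus $|V_k|\sinh(|k|r)$. Letting $r\to\infty$ gives $V_k=0$ for $|k|>2$.

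*Lower bound.* If $D\ge1$, Assumption 1 holds. Fixed Gaussian widths satisfy Assumption 2 for every $\delta<1/2$. Since $\Gamma=\gamma$, the inequality in (7) holds with $R=\delta\log_2T$. Use this $R$ in (10), and let $\delta\uparrow1/2$ and $\varepsilon\downarrow0$.

*Upper bound.* We first record a general consequence of Lemma 1. Suppose $|a|\le B_0\le B$, and $\mathbb E[a(w,b)\cos(w^\top z_t+b)]$ is within $\rho$ of $y_{t+j}$ for all $t$. The comparator $\alpha^\star_i=a(w_i,b_i)$ has $\mathbb E|e^\star_t|^2\le\rho^2+B_0^2/M$. Also, (5) implies $\sum|\xi_t|^2\le(1+\eta j)^2\sum|e_t|^2$. For fixed $\eta$ and $M\ge T$, therefore,

$$\mathbb E\sum_{t\le T}|\xi_t|^2\le C(B_0^2+T\rho^2).\tag{12}$$

On the circle, the harmonic $e^{\pm iks}$ equals $(y^{(1)}\pm iy^{(2)})^ke^{\sigma^2(1-|y|^2)/4}$. Applying $(\partial_1\pm i\partial_2)^k$ to the Gaussian characteristic function gives

$$(-\sigma^2/2)^k(y^{(1)}\pm iy^{(2)})^ke^{-\sigma^2|y|^2/4}=\mathbb E_{w\sim\mathcal N(0,\sigma^2I/2)}\big[i^k(w^{(1)}\pm iw^{(2)})^ke^{iw^\top y}\big].$$

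The density of this Gaussian relative to $\nu$ is $2e^{-|w|^2/(2\sigma^2)}$. Moreover, $|w|^ke^{-|w|^2/(2\sigma^2)}\le(\sigma^2k)^{k/2}$. By (2), the degree-$n$ Fourier sum of $f=\gamma\circ A^j$ has a representation with $B_0\le C^nn^{n/2}$.

If $D=0$, then $f$ has degree one, so (12) applies with $B_0=O(1)$ and $\rho=0$.

Otherwise, take $n=\lfloor(1-\varepsilon)\ell/\log\ell\rfloor$. Then $B_0^2\le T^{1-\varepsilon/2}$, and Lemma 2 gives $\rho\le e^{-n(r_n-C)}$. The bound (12) becomes

$$T^{\,1-(2(1-\varepsilon)/D+o(1))\log_{j+1}T/\log_2T}.$$

Let $\varepsilon\downarrow0$. ∎

### A.3 Proof of Theorem 3

Let $H$ be the map $z_t\mapsto z_{t+1}$, which drops the oldest state and appends $h(z_t)$. By (11), $H$ sends each tube $\{|\operatorname{Im}z|\le r\}$ into another tube. Hence the look-ahead map $f=h\circ H^{j-1}$ is entire and bounded on every tube. The orbit $(z_t)$ is bounded, since $h$ is bounded on $\mathbb R^q$.

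Let $\chi$ be the convolution of the indicator of $[-\ell,\ell]^q$ with the standard Gaussian density. It is entire, and

$$\int|\chi(x+iv)|\,dx\le(2\ell)^qe^{|v|^2/2},\qquad0\le1-\chi(z_t)\le1/T.$$

Write $f\chi=\int F(w)e^{iw^\top z}dw$. Shifting the contour in the integral defining $F$ gives $|F(w)|\le C_r\ell^qe^{-r|w|}$ for every fixed $r$. In particular,

$$y_{t+j}=\int_{|w|\le\ell}F(w)e^{iw^\top z_t}\,dw+O(1/T).\tag{13}$$

*Case 1.* Taking $r\ge C_0$ and using (2), the integral in (13) has a representation with $B_0\le C\ell^{q+C_0}$. Apply (12).

*Case 2.* By (2), that integral equals $\int\cos(w^\top z_t+b)\,d\mu(w,b)$. Here $\mu$ is a vector measure on $\{|w|\le\ell\}\times[0,2\pi]$ with total variation $O(\ell^q)$.

Cover this set by $O(\ell^q)$ nonoverlapping cubes $Q=Q'\times[0,2\pi]$ of side $2\pi$. On these cubes, the sampling density is at least $c\ell^{-q}$. Divide them into cells with sides of order $c_1\ell^{-2}$, where $c_1$ is small. Each cell has probability at least $c\ell^{-3q-2}$. Thus every cell contains a feature, except on an event of probability at most $\ell^Ce^{-c\ell^2}\le1/T$.

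Suppose every cell contains a feature. By Markov's derivative inequality, a polynomial of degree at most $\ell$ attains at least half its supremum norm on $Q$ at some feature in $Q$. By Hahn–Banach, for each coordinate of $\mu$ there are weights on these features, of absolute sum at most $2|\mu|(Q)$, that integrate all such polynomials exactly over $Q$.

On $Q$, the function $(w,b)\mapsto\cos(w^\top z_t+b)$ is within $C^\ell/\lfloor\ell\rfloor!\le T^{-2}$ of such a polynomial, by Taylor's theorem. Let $\alpha^\star_i$ be $M$ times the weight vector of feature $i$. Then $|\alpha_i^\star|\le CM\ell^q\le B$ and $|e^\star_t|=O(1/T)$. Lemma 1 and (5) give loss $O(\ell^{8q+8})$.

On the exceptional event, the comparator $\alpha^\star=0$ gives loss $O(T)$. This contributes $O(1)$ to the expectation. ∎

### A.4 Proofs of Corollaries 1 and 2

In Corollary 1, the laws in the middle column satisfy Assumption 2, so Theorem 1 applies. The matching bound $O(T)$ holds because the costs are bounded. The laws in the last column have density at least $\ell^{-C}e^{-|w|}$ on $|w|\le\ell$, so Theorem 3 applies.

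Under the assumptions of Corollary 2, the proof of Theorem 1 in Navsalkar et al. establishes

$$\operatorname{Regret}^D_T\le L_y\sum_{t\le T}\sum_{j=1}^N|y_{t+j}-\hat y_{t+j|t}|,$$

with $L_y$ independent of $T$. Apply Cauchy–Schwarz and the prediction bounds of Section A.3. ∎

### A.5 Proofs of Propositions 1 and 2

For Proposition 1, note that $x^1_{t+j}=u_t$ and

$$|u-y|^2+|u|^2=2|u-y/2|^2+|y|^2/2.$$

The clairvoyant input is therefore $u_t^\star=y_{t+j}/2$. The learned input is the projection of $\hat y_{t+j|t}/2$ onto the input ball. Up to bounded terminal terms, the regret is $2\sum_t|u_t-u^\star_t|^2$. Since $u_t^\star$ lies at distance at least one from the boundary, $\min\{|\xi_t|/2,1\}\le|u_t-u_t^\star|\le|\xi_t|/2$. ∎

For Proposition 2, let $a$ represent $h$, and take $B\ge\sup|a|$ and $\alpha^\star_i=a(w_i,b_i)$. Every learned model is Lipschitz with constant $W=(B/M)\sum_i|w_i|$. By (5),

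$$|g(z_{t+k};\alpha^{t-1})-y_{t+k+1}|\le\sum_{s=t-1}^{t+k}|e_s|.$$

Induction along the rollout gives $|\xi_t|\le C(1+W)^j\sum_{s=t-1}^{t+j-1}|e_s|$. By Lemma 1,

$$\sum_{t\le T}|\xi_t|^2\le C(1+W)^{2j}(1+X),\qquad X=\sum_{t\le T+j}|e^\star_t|^2.$$

Each $e_t^\star$ is an average of $M$ independent, bounded, centered vectors. Hence $\mathbb E|e^\star_t|^4\le C/M^2$ and $\mathbb EX^2=O(1)$. By Jensen's inequality, each moment of $W$ is bounded uniformly in $M$. Cauchy–Schwarz completes the proof. ∎

### A.6 Proof of Lemma 1

Since $g(z_t;\alpha^t)-g(z_t;\alpha^\star)=e_t^\star-e_t$ and projection is nonexpansive,

$$\|\alpha^{t+1}-\alpha^\star\|^2-\|\alpha^t-\alpha^\star\|^2\le2\eta\,e_t^\top(e^\star_t-e_t)+\eta^2|e_t|^2\le-\eta|e_t|^2+2\eta|e_t^\star|^2.$$

The second inequality uses $\eta\le1/2$ and $2e_t^\top e_t^\star\le|e_t|^2/2+2|e^\star_t|^2$. Sum over $t$. ∎

### A.7 Proof of Lemma 2

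By (6) and a contour shift, $|f_k|\le\exp_{J+1}(Dr+C)e^{-|k|r}$ for all $r\ge0$. Choosing $Dr+C=\log_J|k|$ gives the coefficient bound, and hence $E_n(f)\le e^{-n(r_n-C)}$.

The lower bound must hold for *every* large $n$. We show that an overly accurate polynomial would nearly solve a differential equation satisfied by $f$, and would then grow too fast for its degree.

Replace $\gamma$ by one of its coordinates, of degree $K\ge1$, and put $\varphi=A^J$ and $m=2K+1$. Fix $\varepsilon\in(0,1/4)$. Suppose that, for arbitrarily large $n$, some trigonometric polynomial $p$ of degree at most $n$ satisfies

$$\|p-f\|_\infty\le e^{-(1+4\varepsilon)nr_n}.\tag{14}$$

The coefficients of $p$ are bounded, so

$$|p^{(k)}(\zeta)|\le Cn^{k+1}e^{n|\operatorname{Im}\zeta|}\qquad(0\le k\le m).\tag{15}$$

*Step 1 (smallness on fixed strips).* Bound the Fourier coefficients of $p-f$ by (14) for $|k|\le2n$, and by the coefficient bound on $f$ for $|k|>2n$. On any fixed horizontal strip, $p-f$ and its first $m$ derivatives are then at most

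$$e^{-n((1+4\varepsilon)r_n-C)}.\tag{16}$$

*Step 2 (a differential equation on a growing strip).* Define

$$\mathcal L=(\varphi')^{2m}\prod_{k=-K}^K\Big(\frac1{\varphi'}\frac d{d\zeta}-ik\Big).$$

This is a linear differential operator of order $m$, whose coefficients are polynomials in $\varphi',\dots,\varphi^{(m)}$. It annihilates $e^{ik\varphi}$ for $|k|\le K$, so $\mathcal Lf=0$. The function $U=\mathcal Lp=\mathcal L(p-f)$ is entire and $2\pi$-periodic. By (16), $|U|\le e^{-(1+3\varepsilon)nr_n}$ on $\mathbb R$.

Let $\Lambda=4/\varepsilon$. On the line $\operatorname{Im}\zeta=\Lambda r_n$, (6) and Cauchy's estimates bound the coefficients of $\mathcal L$ by

$$\exp_J(\Lambda\log_Jn+C)\le\exp_{J+1}(\log_Jn)=e^n.$$

With (15), this gives $|U|\le e^{n(\Lambda r_n+2)}$ on that line. For $0\le\operatorname{Im}\zeta\le(1+\varepsilon)r_n$, the three-lines theorem yields

$$\log|U|\le-\Big(1-\frac2\Lambda\Big)(1+3\varepsilon)nr_n+(1+\varepsilon)nr_n+2n\le-\varepsilon nr_n+2n.\tag{17}$$

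Since $r_n\to\infty$, we have $U=o(1)$ uniformly on this strip.

*Step 3 (a path of rapid growth).* Let $v_\ast\ne0$ be the coefficient of $e^{-iDs}$ in $V$. For $\operatorname{Im}u>0$, set $\zeta_0(u)=(i/D)\log(u/v_\ast)$, using a fixed branch. Uniformly for complex $|x|\le1/D$,

$$A(\zeta_0(u)+x)/u\longrightarrow e^{-iDx}\qquad\text{as }|u|\to\infty.$$

The function $e^{-iDx}-1$ has exactly one zero in this disc, a simple zero at the origin. By Rouché's theorem, for large $|u|$ the equation $A(\zeta)=u$ has a unique solution $\psi(u)$ within $1/D$ of $\zeta_0(u)$. This solution is holomorphic in $u$, has bounded real part, and satisfies

$$\operatorname{Im}\psi(u)=D^{-1}\log|u|+O(1),\qquad|A'(\psi(u))|\sim D|u|.$$

For a large fixed $v_0$ and $v\ge v_0$, we may therefore define $\zeta(v)=\psi^J(iv)$. It satisfies

$$\varphi(\zeta(v))=iv,\qquad|\varphi'(\zeta(v))|\ge1,\qquad0<\operatorname{Im}\zeta(v)=D^{-1}\log_Jv+O(1).$$

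Since $J\ge2$, we have $\operatorname{Im}\zeta(v)\le r_n+C$ for $v_0\le v\le n^2$. This part of the path lies in the strip of (17).

*Step 4 (contradiction).* Put $Y(v)=(p-f)(\zeta(v))$. Along the path, $(\varphi')^{-1}d/d\zeta=-i\,d/dv$. Thus, uniformly on $[v_0,n^2]$,

$$\Big|\prod_{k=-K}^K\Big(\frac d{dv}+k\Big)Y\Big|=\frac{|U|}{|\varphi'|^{2m}}=o(1).$$

By (16), $Y$ and its first $m-1$ derivatives are $o(1)$ at $v_0$. This equation has constant coefficients and simple characteristic roots, the largest being $K\ge1$. Variation of constants gives $|Y(n^2)|=o(1)\,e^{Kn^2}$.

On the other hand, $|f(\zeta(n^2))|=|\gamma(in^2)|\ge ce^{Kn^2}$, because $\gamma$ is real and has degree $K$. Therefore

$$|p(\zeta(n^2))|\ge\tfrac c2\,e^{Kn^2}.$$

But (15) bounds the left side by $Cne^{n(r_n+C)}$, a contradiction for large $n$. Hence (14) fails for all large $n$. Since $\varepsilon$ was arbitrary, the lemma follows. ∎
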